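# Gibbs Measures Without Detailed Balance: Random Walk Algorithms in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Walk Metropolis (RWM) algorithm samples the Gibbs measure $\pi_\beta\propto e^{-\beta U}$ on $\mathbb R^N$ because its acceptance rule satisfies detailed balance. Threshold accepting, Metropolis with noisy energies and noisy hill climbing violate detailed balance, and there is no formula for what they sample. We prove that in high dimensions they still sample a Gibbs measure, and that the rule only selects the temperature. If the step size is tuned to a prescribed acceptance rate, the temperature solves two scalar equations and does not depend on $U$. Started out of stationarity, the chain comes within relative entropy $O(\log N)$ of this measure in $O(N\log N)$ steps, whereas a wrong temperature costs order $N$. With a fixed step size and a stability condition, we obtain the optimal bound $O(1)$. Two moment conditions, in place of detailed balance, then make the invariant measure asymptotically exact in total variation. The energies need not be in product form. The proofs rest on a Clausius inequality for general acceptance rules.

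*MSC:* 60J22, 60J20, 82C31. *Keywords:* Markov Chain Monte Carlo, Random Walk Metropolis, threshold accepting, effective temperature, relative entropy.

## 1. Introduction

### 1.1 Setting and Main Result

Let $U:\mathbb R^N\to\mathbb R$ be an energy. From the current point $x$, propose
$$y=x+\sqrt{2\ell^2/N}\,\xi,\qquad \xi\sim\mathcal N(0,I_N),$$
and accept if $U(y)-U(x)\le\theta$, where $\theta$ is a fresh random threshold. An energy increment $t$ is thus accepted with probability $g(t)=\mathbb P(\theta\ge t)$.

An exponential threshold gives RWM, and a logistic one gives Barker's algorithm. Both satisfy detailed balance, $g(t)=e^{-\beta t}g(-t)$, and so preserve $\pi_\beta$. A constant $\theta$ gives threshold accepting [14, 22]. An exponential variable plus noise gives Metropolis with noisy energy differences, and pure noise gives noisy hill climbing. We ask what these last three algorithms, and others like them, sample.

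The question is suggested by work of Kuntz, Ottobre and Stuart [18]. For RWM started out of stationarity, with target proportional to $e^{-\Psi}\mathcal N(0,\mathcal C)$, they obtained the limit
$$dx=-D_\ell(S)\,(x+\mathcal C\nabla\Psi(x))\,dt+\sqrt{\Gamma_\ell(S)}\,dW,\qquad dS=A_\ell(S)\,dt. \tag{1.1}$$
For frozen $S$ this is a Langevin equation at temperature $\Gamma_\ell(S)/2D_\ell(S)$. Detailed balance plays no part in producing this form. It only makes the temperature equal to one when $S$ is at rest. One may therefore suspect that the Gibbs form of the equilibrium does not need detailed balance either.

For $m,v>0$ and $G\sim\mathcal N(m,v)$, set
$$p(m,v)=\mathbb E\,g(G),\qquad J(m,v)=\mathbb E[G\,g(G)]. \tag{1.2}$$
These are the acceptance rate and the mean energy gain per step when the proposed increment has the law of $G$. We state our results informally here and precisely in Section 5. Relative entropy is denoted by $H$.

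**Main Result.** *Let $U$ be smooth and confining, with Laplacian of order $N$, and let its Gibbs measures satisfy a logarithmic Sobolev inequality.*

1. *Suppose that $\ell$ is tuned during the run so that a fraction $\alpha$ of the proposals is accepted. The equations $p(m,v)=\alpha$, $J(m,v)=0$ have a unique solution. With $\beta_\alpha=2m/v$,*
$$H(\mathrm{Law}(x_n)\,|\,\pi_{\beta_\alpha})\le C\big(\log N+Ne^{-cn/N}\big),\qquad n\le e^{cN}.$$
2. *Suppose that $\ell$ is fixed, and that either $\Delta U/N$ is nearly constant or the rule lies in a dimension-free neighbourhood of a reversible one. Then, for a $\beta$ given by a scalar equation, the same bound holds with $1$ in place of $\log N$.*
3. *In the second case, if the accepted increments also have vanishing third moment, the invariant measure approaches $\pi_\beta$ in total variation. For the standard Gaussian this condition is necessary.*

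**Remark 1.1.**

- The number $\beta_\alpha$ does not depend on $U$. Put $u=-\Phi^{-1}(\alpha)$ and $\rho=\varphi(u)/\alpha$, where $\varphi,\Phi$ are the standard normal density and distribution function. Solving the two equations gives
$$\beta_\alpha=\frac{2\rho(\rho-u)}{\theta}\ \text{ for constant }\theta>0,\qquad \beta_\alpha=\frac{2\sqrt{\rho(\rho-u)}}{\varsigma}\ \text{ for }\theta\sim\mathcal N(0,\varsigma^2),\ \alpha<\tfrac12 .$$
In particular, threshold accepting that is tuned to accept half of its proposals has temperature $\pi\theta/4$.
- The natural scale of $H$ is $N$. For $U=|x|^2/2$, a temperature error of order $N^{-1/2}$ already costs relative entropy of order one. For a product target and an exchangeable start, superadditivity of $H$ shows that any $o(N/\log N)$ coordinates become asymptotically exact in total variation.
- In the function space setting of [18] no moment condition is needed for weak convergence. The invariant measures converge to the tempered posterior, proportional to $e^{-\beta\Psi}\mathcal N(0,\mathcal C/\beta)$; see Theorem 5.3(c). □

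### 1.2 Relation to the Literature

Diffusion limits for RWM were obtained in stationarity in [24, 20], and out of stationarity in [12, 16, 18]. Entropy decay for the limiting equation is studied in [17]. Other acceptance rules are treated in [1], under detailed balance. For smooth strongly convex $U$, it is shown in [4] that RWM has spectral gap of order $1/N$ and mixes in $O(N\log N)$ steps. In all these works the invariant measure is known in advance.

When detailed balance fails, the main rigorous tool is perturbation theory [2, 25]. It bounds the bias by the error in the kernel times a relaxation time, so here it needs errors of size $o(1/N)$. We allow errors that do not vanish with $N$, and we identify the bias. The penalty method [11] instead restores detailed balance, for Gaussian noise of known variance.

The idea that noise acts as a temperature is not new. It underlies stochastic annealing [7], where the rule is made to approximate a reversible one, and mini-batch tempering [19]. Equipartition of energy is used as a hypothesis for noisy evolution strategies in [8]. The convergence theory of threshold accepting [3] concerns optimisation. To our knowledge, no earlier theorem identifies the high-dimensional equilibrium of a general acceptance rule.

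We borrow several ideas. The Gaussian approximation of the energy increment goes back to [24], although we need it with error $1/N$ and for discontinuous rules. Comparison with a non-invariant reference measure is Yau's relative entropy method [26]. Comparing forward and backward transitions is standard in stochastic thermodynamics [13]. The ratio $|\nabla U|^2/\Delta U$ is the configurational temperature of [10]. The new step is to run the backward transition at this state-dependent temperature, which gives a Lyapunov functional even for rules far from detailed balance.

### 1.3 Outline of Paper

Sections 2 and 3 give the algorithm and the assumptions. Section 4 constructs the temperature. Section 5 states the theorems and explains them heuristically. Section 6 contains the entropy argument, and Sections 7–9 prove the theorems. Three technical lemmas are proved in the appendices.

## 2. The Algorithm

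Let $\xi_n\sim\mathcal N(0,I_N)$, the copies $\theta_n$ of $\theta$, and $x_0$ be independent. Fix $s_0\in\mathbb R$, $\alpha\in(0,1)$ and $K\ge0$. Define $z_n=(x_n,s_n)$ by
$$
\begin{aligned}
y_{n+1}&=x_n+\sigma(s_n)\xi_{n+1}, &\sigma(s)^2&=2\min(e^s,N)/N,\\
A_{n+1}&=\mathbf 1\{U(y_{n+1})-U(x_n)\le\theta_{n+1}\},\\
x_{n+1}&=x_n+A_{n+1}(y_{n+1}-x_n), & s_{n+1}&=s_n+\tfrac KN(A_{n+1}-\alpha).
\end{aligned}
$$
For $K=0$ this is the *fixed-step* algorithm, with $\ell^2=e^{s_0}$. For $K>0$ it is the *tuned* algorithm, which uses the usual acceptance-rate adaptation [5] with constant gain. The cap in $\sigma$ serves only to control an exponentially unlikely event.

## 3. Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for $L^q$ norms. The energy increment of a proposal is $Q=U(y)-U(x)$, and $\mathbb E_z$ is expectation over one step from $z=(x,s)$.

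The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $L$ below. In the tuned case they may also depend on $\alpha$ and $g$. Only constants marked with $K$ depend on $K$. The dimension $N$ is large in terms of all of these.

For $f\ge0$ put $\mathrm{Ent}_\pi f=\pi(f\log f)-\pi(f)\log\pi(f)$. We use three standard facts.

- The functional $\mathrm{Ent}_\pi$ is subadditive, and $\pi(fh)\le\mathrm{Ent}_\pi f+\pi(f)\log\pi(e^h)$.
- Under (3.1) below, $\pi_\beta(e^{c(h-\pi_\beta h)^2})\le2$ for every $1$-Lipschitz $h$. This is Herbst's argument [6].
- For Gaussian $\xi$ and $q\ge1$, $\|h(\xi)-\mathbb Eh(\xi)\|_q\le C_q\|\nabla h(\xi)\|_q$, with $C_q$ independent of the dimension [23].

### 3.2 Assumptions

**Assumptions 3.1.** There is $L\ge1$ such that the following hold.

1. **Rule:** $g(1/L)\ge1/L$, $\mathbb E\log(1+|\theta|)\le L$ and $|s_0|\le L$.
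2. **Energy:** $U\in C^2$, $U(0)=0$, $|\nabla U(0)|\le L$, $\|\nabla^2U\|\le L$ and $\langle x,\nabla U(x)\rangle\ge|x|^2/L-L$.
3. **Mean curvature:** there is $\kappa:\mathbb R^N\to[1/L,L]$ with $|\Delta U/N-\kappa|\le L/\sqrt N$. Its Lipschitz constant is at most $\varepsilon_U/\sqrt N$, where $\varepsilon_U\le L$.
4. **Initial law:** $x_0$ has a density bounded by $e^{LN}$, and $\mathbb E\,e^{\sqrt N|x_0|/L}\le e^{LN}$.
5. **Logarithmic Sobolev inequality:** for the $\beta$ named in each theorem,
$$\mathrm{Ent}_{\pi_\beta}(w^2)\le L\,\pi_\beta(|\nabla w|^2). \tag{3.1}$$

For the tuned algorithm we add the following.

**Assumptions 3.2.**

1. $\mathbb P(\theta=0)=0$, $0<\alpha<\mathbb P(\theta>0)$, and $\mathbb P(-\theta\in E)\le\mathbb P(\theta\in E)$ for Borel sets $E\subset(0,\infty)$.
2. $U\in C^4$, $\kappa=\Delta U/N$, $\|\nabla^2\kappa\|\le L/\sqrt N$, $|\Delta\kappa|\le L$, and $\nabla^2U$ is $L$-Lipschitz in operator norm.

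The condition on $\theta$ holds for every rule in Section 1.1 if the noise has a symmetric unimodal density. The initial law may be any isotropic Gaussian with variance of order one and mean of norm $O(\sqrt N)$.

**Example 3.3.** Let $U(x)=\sum_iV_i((Mx)_i)$, where $M$ has $O(N)$ rows and bounded norm, and the $V_i$ have uniformly bounded continuous derivatives of orders two to four. If $U$ is uniformly strongly convex and centred at its minimiser, all the conditions on $U$ hold. This covers product measures, convex lattice models, and logistic regression with a Gaussian prior and $O(N)$ observations.

**Example 3.4 (function space).** Let $w_j>0$ be summable, and let $\mathcal H_*$ be the space of sequences with $\|x\|_*^2=\sum w_jx_j^2<\infty$. Let $\Psi:\mathcal H_*\to[0,\infty)$ be $C^2$ with bounded second derivative. Suppose it is the sum of a convex function and a bounded Lipschitz one. Take
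$$U(x)=|x|^2/2+\Psi(x_1,\dots,x_N,0,\dots)-\Psi(0).$$
These are targets of the type studied in [18], written in whitened coordinates, and they may be multimodal. Since $\Delta U=N+O(1)$, we can take $\kappa\equiv1$ and $\varepsilon_U=0$. Inequality (3.1) follows from the Bakry–Émery and Holley–Stroock criteria [6].

## 4. Existence and Uniqueness of the Temperature

The functions $p$ and $J$ are smooth. For $G\sim\mathcal N(m,v)$ we have
$$\mathbb E\,h(-G)=\mathbb E\big[h(G)e^{-2mG/v}\big],\qquad J=mp+v\,\partial_mp. \tag{4.1}$$

**Theorem 4.1.** *Suppose $\mathbb P(\theta>0)>0$. There are a smooth function $B>0$ and a continuous function $\lambda>0$ such that*
$$J(m,v)=\lambda(m,v)\,\big(2m/v-B(m)\big),\qquad m,v>0.$$
*The functions $B,B',\lambda$ are jointly continuous in their arguments and in the law of $\theta$, for the weak topology. Under detailed balance at inverse temperature $\beta_0$, we have $B\equiv\beta_0$.*

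*Proof.* Write
$$\sqrt{2\pi v}\,J=\int_0^\infty k(t)e^{-t^2/2v}dt,\qquad k(t)=(m+t)g(m+t)+(m-t)g(m-t).$$
On $[0,m]$ the function $k$ is nonnegative, and it is positive just to the left of $m$. For $t>m$,
$$\frac{k(t)}{t-m}=\frac{t+m}{t-m}\,g(m+t)-g(m-t)$$
is nonincreasing and tends to $-1$. So $k$ changes sign once, at some $t_0\ge m$.

It follows that $\int_0^\infty k(t)e^{(t_0^2-t^2)/2v}dt$ has a strictly positive derivative in $1/v$. It tends to $+\infty$ as $v\to0$ and to $-\infty$ as $v\to\infty$. Hence $J(m,\cdot)$ has exactly one zero, which is simple, and we write it as $2m/B(m)$.

The function $J$ and its derivatives are expectations of bounded continuous functions of $\theta$. The implicit function theorem therefore gives the regularity claims. Under detailed balance, (4.1) gives $J=-J$ when $2m/v=\beta_0$. □

The laws allowed by Assumption 3.1(1) form a weakly compact set. Thus $B$ and $\lambda$ are bounded above and below on compact sets, uniformly over those laws, and $B'$ is bounded there.

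**Theorem 4.2.** *Let Assumption 3.2(1) hold. The system $p=\alpha$, $J=0$ has a unique solution $(m,v)$; put $\beta_\alpha=2m/v$. For $\kappa,a>0$, the map $s\mapsto p(e^s\kappa,2e^sa)$ has a strictly negative derivative. It equals $\alpha$ at a unique point $s^*(\kappa,a)$, which depends smoothly on $(\kappa,a)$. At that point*
$$J=\lambda^*(\kappa/a)\,(\kappa/a-\beta_\alpha)$$
*for a continuous function $\lambda^*>0$.*

*Proof.* Use the coordinates $t=m/\sqrt v$ and $\tau=\sqrt v$, so that $p=\mathbb E\,\Phi(\theta/\tau-t)$. Clearly $\partial_tp<0$. Also
$$\partial_\tau p=-\tau^{-2}\,\mathbb E[\theta\,\varphi(\theta/\tau-t)]<0,$$
by Assumption 3.2(1) and because $\varphi(w-t)>\varphi(w+t)$ for $w,t>0$.

Both $t$ and $\tau$ are proportional to $e^{s/2}$. So $p$ decreases from $\mathbb P(\theta>0)$ to $0$ as $s$ runs over $\mathbb R$, which gives $s^*$. The curve $\{p=\alpha\}$ is therefore smoothly parametrised by $b=2t/\tau=\kappa/a\in(0,\infty)$. Along it, $dt/db>0>d\tau/db$.

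Next write $J=\tau e^{-t^2/2}j(t,\tau)$, where
$$j(t,\tau)=\int w\,g(\tau w)e^{tw}\varphi(w)\,dw.$$
We have $\partial_tj>0$. We have $\partial_\tau j\le0$ because $g$ is nonincreasing. So $dj/db>0$ along the curve, and it remains to show that $j$ changes sign.

Fix a point $(t_1,\tau_1)$ of the curve. As $b\to\infty$ we must have $\tau\to0$, since otherwise $t\to\infty$ and $p\to0$. Then $j\ge j(t_1,\tau)$, which has a positive limit. As $b\to0$, either $t\to0$ or $\tau\to\infty$. In the first case $j\le j(t,\tau_1)\to j(0,\tau_1)<0$. In the second, $j\le j(t_1,\tau)\to\int_{-\infty}^0we^{t_1w}\varphi(w)\,dw<0$. □

## 5. Statement of Main Theorems and Heuristics of Proofs

### 5.1 Statement of Main Results

For the fixed-step algorithm, let $\beta$ be a solution of
$$\beta=B(m_*),\qquad m_*=\ell^2\pi_\beta(\kappa). \tag{5.1}$$
One exists by the intermediate value theorem. Let $\varepsilon_g$ be the supremum of $|B'|$ over the range of $\ell^2\kappa$.

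**Theorem 5.1.** *Let $K=0$ and let Assumptions 3.1 hold. There are $c,C>0$, depending only on $L$, such that the following hold if $N\ge C$ and $\varepsilon_U\varepsilon_g\le c$.*

*(i) For $n\le e^{cN}$,*
$$H(\mathrm{Law}(x_n)\,|\,\pi_\beta)\le C\big(1+Ne^{-cn/N}\big).$$

*(ii) If also $g(\ell^2\sup\|\nabla^2U\|)\ge1/L$, this bound holds for all $n$. The chain then has a unique invariant measure $\mu^N$, and $H(\mu^N|\pi_\beta)\le C$.*

The condition $\varepsilon_U\varepsilon_g\le c$ holds for every rule when $\kappa$ is constant. This is so for all well-conditioned Gaussians and for Example 3.4. By Theorem 4.1, it also holds for every admissible $U$ when the law of $\theta$ lies in a weak neighbourhood, independent of $N$, of a reversible one. We do not know whether the condition can be removed for a fixed step size. Tuning removes it.

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold with $\beta=\beta_\alpha$. There is $K_0=K_0(L,g,\alpha)$ such that, for $K\ge K_0$, $N\ge C_K$ and $n\le e^{c_KN}$,*
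$$H(\mathrm{Law}(x_n)\,|\,\pi_{\beta_\alpha})\le C_K\big(\log N+Ne^{-c_Kn/N}\big).$$

To describe the remaining error, put $v_*=2m_*/\beta$ and $G_*\sim\mathcal N(m_*,v_*)$. Let $M_j=\mathbb E[G_*^jg(G_*)]$. Equation (5.1) says that $M_1=0$, while detailed balance would make every odd $M_j$ vanish.

**Theorem 5.3.** *Let $N\to\infty$ with $L,g,\ell$ fixed, under the hypotheses of Theorem 5.1(ii).*

*(a) If $\nabla^2U$ is $L$-Lipschitz and $M_3\to0$, then $\|\mu^N-\pi_\beta\|_{TV}\to0$.*

*(b) If $U=|x|^2/2$, then under $\mu^N$*
$$\frac{U-N/(2\beta)}{\sqrt N}\ \Longrightarrow\ \mathcal N\Big(0,\ \frac1{2\beta^2}\Big(1-\frac{M_3}{2\ell^2M_2}\Big)^{-1}\Big).$$
*If $M_3\ne0$, it follows that $\liminf_N\inf_{\beta'}\|\mu^N-\pi_{\beta'}\|_{TV}>0$.*

*(c) In Example 3.4, $\beta=B(\ell^2)$. For every rule, $\mu^N$ converges weakly in $\mathcal H_*$ to the probability measure proportional to $e^{-\beta\Psi}\,\mathcal N(0,1/\beta)^{\otimes\mathbb N}$.*

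**Remark 5.4.** For threshold accepting with $\theta=\ell^2$, the accepted increment is a reflected half-normal variable, so $M_3<0$. By (b), the bound $O(1)$ in Theorem 5.1 cannot be improved to $o(1)$. On the other hand, $M_1=M_3=0$ are just two linear constraints on $g$. Many non-reversible rules satisfy them, for instance suitable small perturbations of the Metropolis rule. □

### 5.2 Formal Derivation of the Temperature

This subsection is heuristic and is not used in the proofs.

The increment $Q$ is approximately $\mathcal N(m,v)$, with $m=\ell^2\Delta U/N$ and $v=2\ell^2|\nabla U|^2/N$. One step then has mean $\sigma^2\partial_mp\,\nabla U$ and covariance close to $\sigma^2pI$. This is a Langevin step at inverse temperature $-2\partial_mp/p$. Under $\pi_\beta$, integration by parts gives $2m/v\approx\beta$. By (4.1), the two temperatures agree exactly when $J=0$. For the Metropolis rule, $2J(\ell^2,2\ell^2S)$ is the function $A_\ell(S)$ of (1.1).

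This finds a candidate equilibrium but does not show that it attracts. For that, let $b=2m/v$. Identity (4.1) gives $\mathbb E[g(-Q)e^{-bQ}]\approx\mathbb E\,g(Q)$ for *every* $g$. We will see that this forces the entropy to grow by at least $\mathbb E[bJ]$ per step, which is Clausius' inequality. So $H(\cdot\,|\,\pi_\beta)$ decreases by at least $\mathbb E[(b-\beta)J]$. By Theorem 4.2, tuning gives $J$ the sign of $b-\beta_\alpha$.

## 6. Relative Entropy Argument

We treat both algorithms together and write $\pi=\pi_\beta$. At $z=(x,s)$ put
$$a=|\nabla U(x)|^2/N,\qquad m=e^s\kappa(x),\qquad v=2e^sa,$$
and regard $p$ and $J$ as functions of $z$.

Assumption 3.1(2) gives $U\ge-C$, and $U\asymp|x|^2\asymp|\nabla U|^2$ for $|x|\ge C$. In particular the normalising constant of $\pi$ is $e^{O(N)}$. Define the shells $\mathcal A_R=\{N/R\le U\le RN\}$.

Let $[\beta_-,\beta_+]$ be $B([\ell^2/L,\ell^2L])$ if $K=0$, and $\{\beta\}$ if $K>0$. Fix $R\ge2$ so large that

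- $\kappa/a\le\beta_-/2$ where $U\ge RN$, and $\kappa/a\ge2\beta_+$ where $U\le N/R$;
- the law of $x_0$ and $\pi$ each give mass at most $e^{-N}$ to $\mathcal A_R^c$.

The second requirement can be met because of the tail and density bounds, since a ball of radius $t\sqrt N$ has volume at most $(2\pi et^2)^{N/2}$.

Set $\mathcal A=\mathcal A_{4R}$. Let $\chi_0\in C_c^\infty(0,\infty)$ equal one on a fixed interval containing $a(\mathcal A)$. Define
$$b(x)=\chi_0(a)\,\kappa/a,\qquad r=b-\beta,\qquad s^*(x)=\chi_0(a)\,s^*(\kappa,a),$$
with $s^*\equiv0$ if $K=0$. These functions are bounded and $C/\sqrt N$-Lipschitz on $\mathbb R^N$. Put $\bar s=L+\sup|s^*|$ and $\mathcal G=\mathcal A\times[-2\bar s,2\bar s]$. Finally, let
$$\eta=B(m)-\beta\ \text{ if }K=0,\qquad \eta=s-s^*(x)\ \text{ if }K>0.$$
Theorems 4.1 and 4.2 give
$$J=\lambda r+O(|\eta|)\quad\text{on }\mathcal G,\quad\text{with }\lambda\asymp1. \tag{6.1}$$

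We kill the chain when it leaves $\mathcal G$. Let $\Omega_n=\{z_0,\dots,z_n\in\mathcal G\}$, and write $E_nh=\mathbb E[h(z_n);\Omega_n]$. The variable $s_n$ lies in the lattice $s_0+\frac KN(\mathbb Z-n\alpha)$. Let $f_n$ be the density of $z_n$ on $\Omega_n$ with respect to $\pi$ times counting measure on this lattice. Define
$$\mathcal F_n=E_n\log f_n,\qquad \mathcal H_n=\sum_s\mathrm{Ent}_\pi f_n(\cdot,s).$$
At most $n_*$ values of $s$ contribute, where $n_*=1$ if $K=0$ and $n_*\lesssim N$ if $K\ge1$. Hence
$$\mathcal F_n\le\mathcal H_n\le\mathcal F_n+1+\log n_*,\qquad \mathcal F_0\lesssim N. \tag{6.2}$$

### 6.1 Three Lemmas

By a *test function* we mean a sum of at most two terms of the form $h(t)$ or $g(\pm t)h(t)$, with $|h|+|h'|\le Ce^{C|t|}$.

**Lemma 6.1.** *Let $x\in\mathcal A$ and $|s|\le2\bar s+1$. Then $Q$ has bounded exponential moments of each fixed order. There is a variable $G=\tilde m+\sqrt{\tilde v}Z$, where $Z$ is the component of $\xi$ along a unit vector depending on $(x,s)$, such that the following hold for every test function $k$.*

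*(i) $|\tilde m-m|+|\tilde v-v|\lesssim N^{-1/2}$ and $|\partial_s\tilde m|+|\partial_s\tilde v|\lesssim1$.*

*(ii) $\mathbb E|k(Q)-k(G)|\lesssim N^{-1/2}$ and $|\mathbb Ek(Q)-\mathbb Ek(G)|\lesssim N^{-1}$.*

*(iii) If $\nabla^2U$ is $L$-Lipschitz, then*
$$\mathbb Ek(Q)=\mathbb E\big[k(G+\bar{\mathcal R})(1+\Pi(Z))\big]+O(N^{-3/2}).$$
*Here $\bar{\mathcal R}$ and the coefficients of the cubic polynomial $\Pi$ are independent of $Z$. In every $L^q$ they are $O(N^{-1/2})$ and $O(N^{-1})$ respectively, and $\bar{\mathcal R}$ has bounded exponential moments.*

**Lemma 6.2.** *Let $K=0$, or let $K$ be large enough. For $n\le e^{c_KN}$:*

*(i) with probability at least $1-e^{-c_KN}$, we have $z_j\in\mathcal A_{2R}\times[-2\bar s,2\bar s]$ for all $j\le n+1$;*

*(ii) $f_n\le e^{CN}$;*

*(iii) $H(\mathrm{Law}(x_n)\,|\,\pi)\le\mathcal H_n+1$.*

**Lemma 6.3.** *Let $|s|\le2\bar s$ and $0\le u,u'\le e^{CN}$. Put $\mathcal E(x)=\mathbb E_{(x,s)}\big[\mathbf 1_{\{|Q|\le1/L\}}(u(x)-u'(y))^2\big]$. Then*
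$$\mathrm{Ent}_\pi(u^2)\lesssim N\,\pi(\mathcal E\mathbf 1_{\mathcal A})+N\,\pi(u^2\mathbf 1_{\mathcal A_{2R}^c})+e^{-N}.$$

Lemma 6.1 is proved in Appendix A, and the other two in Appendix B. From now on $K$ and $n$ are as in Lemma 6.2. A term is *negligible* if it is exponentially small in $N$.

### 6.2 The Clausius Inequality

Let $\mathsf M$ be the measure describing a transition $(z,y,A,z')$ when $z$ is taken from $\pi$ times counting measure. Define
$$\psi=A\,r(y)\,Q,\qquad F=f_n(z),\qquad F'=e^{\psi}f_{n+1}(z'),\qquad \mathcal D_n=\int\big(\sqrt F-\sqrt{F'}\big)^2d\mathsf M.$$
Thus $F\mathsf M$ is the law of the actual transition on $\Omega_n$.

The measure $F'\mathsf M$ describes a backward transition. The proposal is symmetric, and on acceptance $\pi(x)e^{\psi}=\pi(y)e^{b(y)Q}$. So $AF'\mathsf M$ can be generated as follows.

> **(B)** Draw $z'=(x',s')$ from the killed law at time $n+1$. Propose $x$ from $x'$ with step size $\sigma(s'-K(1-\alpha)/N)$. Give it weight $g(-Q')e^{-b(x')Q'}$, where $Q'=U(x)-U(x')$.

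**Proposition 6.4.** *We have*
$$\mathcal F_{n+1}-\mathcal F_n\le-c\,(\mathcal D_n+E_nr^2)+CE_n\eta^2+C(1+K)/N, \tag{6.3}$$
$$\mathcal H_n\le CN(\mathcal D_n+E_nr^2)+C. \tag{6.4}$$

*Proof.* We split $\mathcal F_n-\mathcal F_{n+1}$ according to whether the chain survives the step:
$$\mathcal F_n-\mathcal F_{n+1}=\mathbb E[\log f_n(z_n);\Omega_n\setminus\Omega_{n+1}]+\int_{z'\in\mathcal G}F\Big(\log\frac F{F'}+\psi\Big)d\mathsf M.$$
The first term is bounded below by a negligible quantity. Indeed, $\log f\ge-N-e^{-N}/f$ and $E_n(1/f_n)\le n_*$.

In the second term we use $F\log(F/F')\ge(\sqrt F-\sqrt{F'})^2+F-F'$. The transitions with $z'\notin\mathcal G$ contribute only the killing probability to $\mathcal D_n$. By Cauchy–Schwarz they also contribute negligibly to $\int F\psi\,d\mathsf M$. Up to negligible terms, therefore,
$$\mathcal F_n-\mathcal F_{n+1}\ge\mathcal D_n+E_n[\mathbb E_z\psi]-E_{n+1}\Xi. \tag{6.5}$$
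Here $1+\Xi$ is the total backward weight. By (B) and the corresponding formula for rejections,
$$\Xi(x,s)=\mathbb E_{(x,\,s-K(1-\alpha)/N)}\big[g(-Q)e^{-b(x)Q}\big]-\mathbb E_{(x,\,s+K\alpha/N)}\,g(Q).$$

Let $\tilde b=2\tilde m/\tilde v$, so that $\tilde b=b+O(N^{-1/2})$. Lemma 6.1 and (4.1) give, on $\mathcal G$,
$$\Xi=\mathbb E\big[g(G)(e^{(b-\tilde b)G}-1)\big]+O\Big(\frac{1+K}N\Big)=O\Big(\frac{|J|}{\sqrt N}+\frac{1+K}N\Big).$$
Since $\kappa$ and $\sqrt a$ are $C/\sqrt N$-Lipschitz, we also have $E_{n+1}|J|\le E_n|J|+CN^{-1/2}$.

Next, $r(y)$ is a $C/N$-Lipschitz function of $\xi$. Its standard deviation is therefore $O(1/N)$, and its mean is $r(x)+O(N^{-1/2})$. Hence
$$\mathbb E_z\psi=\mathbb E_z[g(Q)\,Q\,r(y)]=\big(r+O(N^{-1/2})\big)\big(J+O(N^{-1/2})\big)+O(1/N).$$
Substituting in (6.5) gives the Clausius inequality
$$\mathcal F_n-\mathcal F_{n+1}\ge\mathcal D_n+E_n\big[rJ-CN^{-1/2}(|r|+|J|)\big]-C(1+K)/N.$$
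Now (6.1) and Young's inequality yield (6.3).

For (6.4), apply Lemma 6.3 at each $s$, with $u^2=f_n(\cdot,s)$ and $u'^2=f_{n+1}(\cdot,s+K(1-\alpha)/N)$. When $|Q|\le1/L$, the proposal is accepted with probability at least $1/L$, and $|\psi|\lesssim|r(y)|\lesssim1$. On acceptance,
$$u(x)-u'(y)=e^{-\psi/2}\big(\sqrt F-\sqrt{F'}\big)+(1-e^{-\psi/2})\sqrt F.$$
Summing over $s$ gives $\sum_s\pi(\mathcal E\mathbf 1_{\mathcal A})\lesssim\mathcal D_n+E_nr^2+1/N$. The other terms in Lemma 6.3 are negligible by Lemma 6.2. □

## 7. Proof of Theorem 5.1

*Part (i).* By (5.1), $|\eta|\le\varepsilon_g\ell^2|\kappa-\pi(\kappa)|$. The entropy inequality and Herbst's bound give
$$N\,E_n\eta^2\le C(\varepsilon_U\varepsilon_g)^2(\mathcal H_n+1).$$
If $\varepsilon_U\varepsilon_g$ is small enough, Proposition 6.4 and (6.2) imply
$$\mathcal F_{n+1}\le\mathcal F_n-\frac cN\mathcal H_n+\frac CN\le\Big(1-\frac cN\Big)\mathcal F_n+\frac CN.$$
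Iterate this, and apply (6.2) and Lemma 6.2(iii).

*Part (ii).* We show that the law of $x_n$ satisfies Assumption 3.1(4) for all $n$, with a larger constant $L'$ depending only on $L$. Part (i), applied with $L'$ from time $n-N^2$, then gives the bound for all $n$.

With probability at least $1/4$ we have $\langle\nabla U(x),\xi\rangle\le0$ and $|\xi|^2\le N$. On this event $Q\le\ell^2\sup\|\nabla^2U\|$. So the acceptance probability is at least $1/(4L)$ everywhere. The proof of Lemma 6.2(ii) then bounds the density of the unkilled chain by $e^{CN}$ at all times.

For the tails, let $P$ be the transition kernel and put $W=\delta\sqrt{N(N+U)}$. Choose $\delta\asymp1$ so small that $W\le\sqrt N|x|/L+CN$. By concavity, $W(y)-W(x)\le\omega Q$, where $\omega=\delta^2N/(2W(x))$. Hence
$$e^{-W}Pe^{W}-1\le\mathbb E\big[g(Q)(e^{\omega Q}-1)\big].$$
Here $Q=\sqrt vZ+O(|\xi|^2/N)$ for a standard normal $Z$. Both $\omega$ and $\omega\sqrt v$ are bounded, so the right side is bounded.

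As $U(x)/N\to\infty$ we have $\omega\to0$, $\omega\sqrt v\asymp1$, and $g(Q)-\mathbf 1_{\{Z<0\}}\to0$ in probability, all uniformly. So the right side is at most $-c$ when $U\ge CN$. Therefore
$$Pe^W\le(1-c)e^W+e^{CN}\mathbf 1_{\{U\le CN\}}.$$
This gives $\sup_n\mathbb Ee^{W(x_n)}\le e^{CN}$. Since $W\gtrsim\sqrt N|x|$, the claim about $L'$ follows.

On a compact set, all sufficiently short proposals are accepted with probability at least $1/L$. Chaining such moves shows that the chain is irreducible and aperiodic, and that compact sets are small. Under the drift condition above, such a chain has a unique invariant law and converges to it in total variation [21, Theorem 15.0.1]. Lower semicontinuity of $H$ finishes the proof. □

## 8. Proof of Theorem 5.2

We must show that the step size follows its target, so that the term $E_n\eta^2$ in (6.3) can be absorbed. Put $D=N(s^*(y)-s^*(x))$ and
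$$h^+(z)=\mathbb E_z[g(Q)D],\qquad h^-(z)=\mathbb E_z\big[g(-Q)e^{-b(x)Q}D\big],\qquad I_n=E_n[\eta h^+].$$

**Lemma 8.1.** *On $\mathcal G$ the functions $h^\pm$ are bounded, and*
$$N\,\mathbb E_z\big[\eta(z')^2-\eta(z)^2\big]\le-cK\eta^2-2\eta h^++C_K/N. \tag{8.1}$$

**Lemma 8.2.** *We have $|I_n+I_{n+1}|\le C(\mathcal D_n+E_nr^2+E_n\eta^2)+C_K(\log N)/N$.*

*Proof of Theorem 5.2.* Let $V_n=NE_n\eta^2-I_n$. The two lemmas give
$$V_{n+1}-V_n\le-cKE_n\eta^2+C(\mathcal D_n+E_nr^2+E_n\eta^2)+C_K(\log N)/N.$$
Put $\mathcal L_n=\mathcal F_n+\delta V_n$. Choose $\delta$ small enough for (6.3) to absorb $\delta C(\mathcal D_n+E_nr^2)$. Then choose $K_0$ large enough to absorb the terms in $E_n\eta^2$. For $K\ge K_0$, using (6.2) and (6.4),
$$\mathcal L_{n+1}-\mathcal L_n\le-c(\mathcal D_n+E_nr^2+E_n\eta^2)+C_K\frac{\log N}N\le-\frac cN\mathcal L_n+C_K\frac{\log N}N.$$
Also $\mathcal L_0\lesssim N$ and $\mathcal H_n\le\mathcal L_n+C\log N$. Iteration and Lemma 6.2(iii) give the result. □

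### 8.1 Analysis of the Step Size

*Proof of Lemma 8.1.* We have
$$\nabla^2a=\tfrac2N\big((\nabla^2U)^2+\nabla^3U[\nabla U]\big),\qquad \Delta a=\tfrac2N\big(\operatorname{Tr}(\nabla^2U)^2+\langle\nabla\Delta U,\nabla U\rangle\big).$$
Assumptions 3.2 and the chain rule therefore give, on all of $\mathbb R^N$,
$$|\nabla s^*|+\|\nabla^2s^*\|\lesssim N^{-1/2},\qquad|\Delta s^*|\lesssim1.$$
As a function of $\xi$, it follows that $D$ has bounded mean, bounded gradient, and Hessian of norm $O(N^{-1/2})$. In particular $D$ is sub-Gaussian, so $h^\pm$ are bounded.

Since $N(\eta(z')-\eta(z))=K(A-\alpha)-AD$, the left side of (8.1) equals
$$2K\eta\,(\mathbb E_zg(Q)-\alpha)-2\eta h^++O(C_K/N).$$
Now $\mathbb E_zg(Q)=p+O(N^{-1/2})$, and $\eta(p-\alpha)\le-c\eta^2$ by Theorem 4.2. Young's inequality gives (8.1). □

### 8.2 Analysis of the Forward and Backward Drifts

*Proof of Lemma 8.2.* We first show that, on $\mathcal G$,
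$$|h^+-h^-|\lesssim|J|+\sqrt{(\log N)/N}. \tag{8.2}$$
The difference is $\mathbb E[k(Q)D]$, with $k(t)=g(t)-g(-t)e^{-b(x)t}$. Truncate $D$ at $C\sqrt{\log N}$ and apply Lemma 6.1(ii). This replaces $Q$ by $G$ at a cost of $O(\sqrt{(\log N)/N})$.

By the bounds on $D$, we have $\mathbb E[D|Z]=d_0+d_1G+O(N^{-1/2}Z^2)$ with $d_0,d_1$ bounded. By (4.1), $\mathbb Ek(G)=O(N^{-1/2})$ and $\mathbb E[Gk(G)]=2J+O(N^{-1/2})$. This proves (8.2).

Next we compare the two directions of time. By definition, $\int AF\eta(z)D\,d\mathsf M=I_n$. The variable $D$ changes sign when $x$ and $y$ are exchanged, so (B) gives
$$\int AF'\eta(z')D\,d\mathsf M=-E_{n+1}\big[\eta(x,s)\,h^-(x,s-K(1-\alpha)/N)\big].$$
Shifting $s$ by $O(K/N)$ moves the proposal law by $O(K/\sqrt N)$ in Hellinger distance. The integrand defining $h^-$ has bounded second moment under both laws, so $h^-$ changes by $O(K/\sqrt N)$. With (8.2) and Young's inequality, we get
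$$|I_n+I_{n+1}|\le\Big|\int A\big(F\eta(z)-F'\eta(z')\big)D\,d\mathsf M\Big|+CE_{n+1}[\eta^2+J^2]+C_K\frac{\log N}N.$$

We have $|\eta(z')-\eta(z)|\le(K+|D|)/N$. Moreover $D$ has bounded moments under both the forward and the backward weights. So replacing $\eta(z')$ by $\eta(z)$ in the integral costs $C_K/N$. By Cauchy–Schwarz, what remains is at most
$$\mathcal D_n^{1/2}\Big(2\int A(F+F')\,\eta(z)^2D^2\,d\mathsf M\Big)^{1/2}\le\mathcal D_n+C(E_n\eta^2+E_{n+1}\eta^2)+C_K/N.$$
Finally, $J^2\lesssim r^2+\eta^2$ by (6.1). In one step $r$ and $\eta$ change by $O(N^{-1/2})$ in mean square, so $E_{n+1}[r^2+\eta^2]\le2E_n[r^2+\eta^2]+C/N$. □

## 9. Proof of Theorem 5.3

As a limit of the laws of $x_n$, the measure $\mu^N$ satisfies Assumption 3.1(4) with constant $L'$. We may therefore assume that $\mu^N(\mathcal A^c)$ is negligible.

Put $\varrho=|m-m_*|+|v-v_*|$. Integration by parts gives $\beta\pi(a)=\pi(\Delta U)/N$. Together with Herbst's bound for $\kappa$ and $\sqrt a$, this shows that $\|\varrho\|_{L^3(\pi)}\lesssim N^{-1/2}$. Since $H(\mu^N|\pi)\le C$, we also have $\varrho\to0$ in $\mu^N$-probability.

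### 9.1 Total Variation

We prove (a). The first step is to show that
$$\|\pi P-\pi\|_{TV}=o(1/N). \tag{9.1}$$
The density of $\pi P$ with respect to $\pi$ is $1+\mathbb E_xk(Q)$, where $k(t)=g(-t)e^{-\beta t}-g(t)$. By (4.1),
$$\mathbb E[k(G_*)G_*^j]=((-1)^j-1)M_j.$$
This vanishes for $j=0,1,2,4$, and it equals $-2M_3$ for $j=3$.

A derivative of order $i$ of the Gaussian density in $(m,v)$ is that density times a polynomial of degree at most $2i$. So the function $(m,v)\mapsto\mathbb Ek(m+\sqrt vZ)$ vanishes at $(m_*,v_*)$ together with its gradient, and its Hessian there is $O(|M_3|)$. Likewise $\mathbb E[k(G_*)Z^j]=O(|M_3|)$ for $j\le3$.

Lemma 6.1(iii) and Taylor's formula now give, on $\mathcal A$,
$$|\mathbb E_xk(Q)|\lesssim|M_3|(\varrho^2+N^{-1})+\varrho^3+N^{-3/2}.$$
Outside $\mathcal A$ the negative part of $\mathbb E_xk(Q)$ is at most one. Integrating the negative part against $\pi$ proves (9.1).

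Now let $f=d\mu^N/d\pi$ and $u=1/(1+f)$. Then
$$(u(x)-u(y))^2\le\frac{(u(x)-u(y))^2}{u(x)}=u(x)-u(y)+u(y)^2\big(f(x)-f(y)\big).$$
Integrate against $\pi(dx)P(x,dy)$ and use the invariance of $f\pi$. The right side becomes $(\pi-\pi P)(u+fu^2)$. This is $o(1/N)$, because $0\le u+fu^2\le1$.

Lemma 6.3 with $u'=u$ gives $\mathrm{Var}_\pi u\le\mathrm{Ent}_\pi(u^2)\to0$. Along subsequences, $f$ therefore converges in probability to a constant in $[0,\infty]$. The entropy bound makes $f$ uniformly integrable. So the constant is one, and the convergence holds in $L^1$. □

### 9.2 Energy Fluctuations

We prove (b). Let $\zeta=(U-N/(2\beta))/\sqrt N$. Here $\tilde m=\ell^2$ and $\tilde v=v_*+4\ell^2\zeta/\sqrt N$. The variable $\zeta$ is tight under $\mu^N$, by the entropy bound.

For $h\in C_c^\infty(\mathbb R)$, Taylor's formula and Lemma 6.1(ii) give
$$N(P-I)h(\zeta)=4\ell^2\,\partial_vJ(m_*,v_*)\,\zeta h'(\zeta)+\tfrac12M_2h''(\zeta)+o(1)\quad\text{in }L^1(\mu^N).$$
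Differentiating the Gaussian density gives $\partial_vJ=(M_3-2\ell^2M_2)/(2v_*^2)$, which is negative by Theorem 4.1.

The left side has mean zero. Every limit law of $\zeta$ therefore solves the stationary equation of this Ornstein–Uhlenbeck generator, and is the stated Gaussian. Under measures $\pi_{\beta'}$, with $\beta'$ depending on $N$, any weak limit of $\zeta$ is Gaussian with variance $1/(2\beta^2)$. This gives the last claim. □

### 9.3 The Function Space Limit

We prove (c). We have $d\pi/d\mathcal N(0,I_N/\beta)\le C$, so the entropy inequality gives $\sup_{j,N}\mu^N(x_j^2)<\infty$. Hence the $\mu^N$ are tight in $\mathcal H_*$. Let $\nu$ be a limit point. We will use the bound $|\nabla\Psi(x)-\nabla\Psi(x')|\lesssim\|x-x'\|_*$.

Fix $d$ and $h\in C_c^\infty(\mathbb R^d)$. Let $\hat\xi$ and $\hat\nabla$ denote the first $d$ components of $\xi$ and $\nabla$. Always $|N(P-I)h|\le C_h\sqrt N$. So we may restrict to $x\in\mathcal A$ with $|\hat\nabla U|\le N^{1/3}$, since the complement has probability $O(N^{-2/3})$. We may also restrict to $|\hat\xi|\le\log N$.

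Condition on $\hat\xi$. The proof of Lemma 6.1(ii) applies in the remaining variables, and gives
$$\mathbb E[g(Q)|\hat\xi]=p\big(\tilde m(\hat\xi),\tilde v(\hat\xi)\big)+O(1/N).$$
Here $\tilde m(\hat\xi)=\mathbb E[Q|\hat\xi]$, and $\tilde v(\hat\xi)$ is the squared norm of the conditional mean of the gradient of $Q$ in the remaining variables. The bounds on the derivatives of $\Psi$ give
$$\tilde m(\hat\xi)=\tilde m(0)+\sigma\langle\hat\nabla U,\hat\xi\rangle+O\big((1+|\hat\xi|^2)/N\big),\qquad \tilde v(\hat\xi)=\tilde v(0)+O(|\hat\xi|/N).$$
Also $(\tilde m(0),\tilde v(0))=(m,v)+o(1)$. At $(m_*,v_*)$, (4.1) gives $\partial_mp=-\beta p/2$. Expanding $p$ and $h$, we obtain
$$N(P-I)h=\ell^2p(m_*,v_*)\big(\Delta h-\beta\langle\hat\nabla U,\nabla h\rangle\big)+o(1)\quad\text{in }L^1(\mu^N).$$
Integrate and pass to the limit, using the second moment bounds. The marginal $\nu_d$ of $\nu$ on $\mathbb R^d$ then satisfies
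$$\nu_d\big(\Delta h+\langle\mathsf b,\nabla h\rangle\big)=0,\qquad \mathsf b=-\beta\big(x+\nu[\hat\nabla\Psi\,|\,x_1,\dots,x_d]\big).$$

We use a theorem of Bogachev and Röckner [9]. If a probability measure solves this equation with $\mathsf b\in L^2(\nu_d)$, then it has a density whose square root lies in $H^1$. Moreover, the logarithmic gradient of the density is the orthogonal projection of $\mathsf b$ onto the closure of $\{\nabla h:h\in C_c^\infty\}$ in $L^2(\nu_d)$.

Let $U_d$ be the energy in dimension $d$, and $\pi^d\propto e^{-\beta U_d}$. A cutoff shows that $\nabla U_d$ lies in that closure. By (3.1),
$$H(\nu_d|\pi^d)\lesssim\nu_d\big(|\mathsf b+\beta\nabla U_d|^2\big)\lesssim\sum_{j>d}w_j\,\nu(x_j^2)\longrightarrow0\quad\text{as }d\to\infty.$$
By dominated convergence, $\pi^d$ tends weakly to the measure in (c). So $\nu$ is that measure. □

## Appendix A

*Proof of Lemma 6.1.* As a function of $\xi$, the increment $Q$ has Hessian of norm $O(1/N)$. Put
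$$\tilde m=\mathbb EQ=\tfrac12\int_0^{\sigma^2}\mathbb E\,\Delta U(x+\sqrt t\,\xi)\,dt,\qquad \tilde v=|\mathbb E\nabla_\xi Q|^2=\sigma^2\,|\mathbb E\nabla U(x+\sigma\xi)|^2.$$
Assumptions 3.1(2)–(3) give (i). In particular $\tilde v\asymp1$.

Write $\xi=(Z,\xi')$, with $Z$ the component along $\mathbb E\nabla_\xi Q$, and let $\mathcal R=Q-G$. Both $\mathcal R$ and $\nabla\mathcal R$ are centred. Hence
$$|\nabla\mathcal R|\lesssim(|\xi|+\sqrt N)/N,\qquad|\mathcal R|\lesssim1+|\xi|^2/N.$$
So $\|\mathcal R\|_q\lesssim N^{-1/2}$, and $\mathcal R$ and $Q$ have bounded exponential moments. The bounds on $\mathcal R$ pass to $\bar{\mathcal R}=\mathbb E[\mathcal R|\xi']$.

The derivative $\partial_Z\mathcal R$ is centred and $C/N$-Lipschitz. So $Y=\partial_Z\mathcal R(0,\xi')$ is sub-Gaussian at scale $1/N$. With $\epsilon=|Y|+1/N$, Taylor's formula in $Z$ gives
$$|\mathcal R-\bar{\mathcal R}|\lesssim\epsilon\,(1+Z^2). \tag{A.1}$$

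We need one estimate to handle the jumps of $g$. Let $t\in\mathbb R$, $\delta>0$ and $|e_1(Z)|\le\delta(1+|Z|^3)$. Then
$$\mathbb E\big[\,|g(\pm(G+t+e_1(Z)))-g(\pm(G+t))|\,e^{C|Z|}\big]\lesssim\delta. \tag{A.2}$$
By averaging over $\theta$, it is enough to check this for a step function. On $\{j\le|Z|<j+1\}$, the difference is then supported on a set of length $O(\delta(1+j)^3)$. The weighted density there is $O(e^{Cj-j^2/2})$. Summing over $j$ proves (A.2).

Apply (A.2) conditionally on $\xi'$. Treat the smooth factor of $k$ by the mean value theorem and Hölder's inequality. With (A.1), this gives
$$\mathbb E|k(Q)-k(G+\bar{\mathcal R})|\lesssim N^{-1},\qquad \mathbb E|k(G+\bar{\mathcal R})-k(G)|\lesssim N^{-1/2}.$$
The function $t\mapsto\mathbb Ek(G+t)$ has second derivative $O(e^{C|t|})$. Since $\bar{\mathcal R}$ is centred and independent of $G$, we get $\mathbb Ek(G+\bar{\mathcal R})=\mathbb Ek(G)+O(1/N)$. This proves (ii).

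For (iii), the Hessian of $Q$ is $O(N^{-3/2})$-Lipschitz. Hence
$$\mathcal R-\bar{\mathcal R}=\sqrt{\tilde v}\,q(Z)+O\big(N^{-3/2}(1+|Z|^3)\big),$$
where $q$ is a quadratic polynomial whose coefficients depend on $\xi'$ and are $O(\epsilon)$. By Cauchy–Schwarz we may assume that $\epsilon$ is below a small constant. By (A.2), dropping the remainder costs $O(N^{-3/2})$.

On $\{|t|\le\epsilon^{-1/4}\}$, the map $t\mapsto t+q(t)$ is a diffeomorphism. It transports the Gaussian density to
$$\varphi(t)\big(1+tq(t)-q'(t)+O(\epsilon^2(1+t^6))\big).$$
The complementary Gaussian tail contributes $O(\epsilon^2e^{C|\bar{\mathcal R}|})$. Taking $\Pi(t)=tq(t)-q'(t)$ proves (iii). □

## Appendix B

*Proof of Lemma 6.2.* (i) We use an exponential barrier, as in [15]. Suppose that, from every $z\in\mathcal G$, the one-step increment of a function $W$ has a bounded exponential moment. Suppose also that its mean is at most $-c$ whenever $W(z)\ge0$. Then, for a small $\delta>0$,
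$$\mathbb E_ze^{\delta W(z')}\le e^{\delta W(z)}+C_K\quad\text{on }\mathcal G.$$
If $W(z_0)\le0$, optional stopping bounds by $C_K(n+1)e^{-c_KN}$ the probability that $W$ exceeds $cN$ by time $n$, up to and including the first exit from $\mathcal G$.

In the tuned case we apply this to
$$W_1=U-\tfrac32RN+\frac{N\eta^2}{\sqrt K},\qquad W_2=\frac{3N}{4R}-U+\frac{N\eta^2}{\sqrt K},\qquad W_3=N(\eta^2-\bar s^2).$$
Take $K$ so large that $\eta^2/\sqrt K\le1/(8R)$ on $\mathcal G$. All three functions are then nonpositive at time zero if $x_0\in\mathcal A_R$. Their increments have bounded exponential moments, by Lemmas 6.1 and 8.1, whose proofs do not use the present lemma.

By (8.1), $W_3$ has drift at most $-c$ where it is nonnegative, provided $K$ is large. Where $W_1\ge0$ we have $U\ge RN$. The choice of $R$ and (6.1) then give $J\le-c+C|\eta|$. So the drift of $W_1$ is at most
$$-c+C|\eta|-c\sqrt K\eta^2+o(1),$$
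which is at most $-c/2$ for large $K$. Where $W_2\ge0$ we have $U\le N/R$, and the same argument applies to $-J$.

On leaving $\mathcal A_{2R}\times[-2\bar s,2\bar s]$, one of the three functions exceeds $cN$. This proves (i), after decreasing $c_K$. For $K=0$, use $W_1$ and $W_2$ without their last terms. Theorem 4.1 and the choice of $R$ give the sign of $J$ directly.

(ii) On $\mathcal G$ the acceptance probability is at least some $p_0\asymp1$. Let $\Lambda_n$ be the sum over $s$ of the essential suprema of the Lebesgue densities $\pi f_n(\cdot,s)$. Then $\Lambda_{n+1}\le2\Lambda_n$.

Fix a starting value of $s$ and a pattern of $N$ decisions, of which $j$ are acceptances. These determine all the step sizes. The resulting density is at most $(1-p_0)^{N-j}$ times the starting density convolved with an isotropic Gaussian of variance at least $cj/N$. For small $\delta\asymp1$, it follows that
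$$\Lambda_{n+N}\le\Lambda_n\sum_{j\le\delta N}\binom Nj(1-p_0)^{N-j}+2^N(c\delta)^{-N/2}\le\tfrac12\Lambda_n+e^{CN}.$$
Thus $\Lambda_n\le e^{CN}$ for all $n$. Since $\pi\ge e^{-CN}$ on $\mathcal A$, (ii) follows.

(iii) Let $\nu$ be the law of $x_n$ on $\Omega_n^c$, and let $\epsilon$ be its mass. Summing over patterns shows that its density is at most $2^ne^{LN}$. Also $|x_n|\le|x_0|+\sqrt2\sum_{j\le n}|\xi_j|$. Hence
$$\mathrm{Ent}_\pi(d\nu/d\pi)\le\epsilon\big(n+CN+\log(1/\epsilon)\big)+\beta\nu(U)\lesssim\sqrt\epsilon\,(n+1)^2N.$$
After decreasing $c_K$, this is at most one. Subadditivity of $\mathrm{Ent}_\pi$ gives (iii). □

*Proof of Lemma 6.3.* Fix a nonzero $C^1$ function $\chi\ge0$ supported in $[-1/L,1/L]$. On $\mathcal A$, Lemma 6.1 gives $\mathbb E_x\chi(Q)\ge c$. Define
$$\bar u(x)=\frac{\mathbb E_x[\chi(Q)u'(y)]}{\mathbb E_x\chi(Q)}.$$
By Cauchy–Schwarz, $(\bar u-u)^2\lesssim\mathcal E$.

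Let $q(x,y)$ be the proposal density. For a unit vector $\mathsf e$, the derivative of $q(x,y)\chi(U(y)-U(x))$ in $x$ along $\mathsf e$ is bounded by
$$Cq(x,y)\,\mathbf 1_{\{|Q|\le1/L\}}\big(|\langle\xi,\mathsf e\rangle|/\sigma+|\nabla U(x)|\big).$$
The derivative of $\bar u$ is the integral of that derivative against $u'(y)-\bar u(x)$, divided by $\mathbb E_x\chi(Q)$. So $|\nabla\bar u|^2\lesssim N\mathcal E$ on $\mathcal A$.

Let $\chi_1$ be a $C$-Lipschitz cutoff equal to one on $\mathcal A_{2R}$ and zero outside $\mathcal A$. For $w=\chi_1\bar u$ we obtain
$$|\nabla w|^2+N(u-w)^2\lesssim N\mathcal E\mathbf 1_{\mathcal A}+Nu^2\mathbf 1_{\mathcal A_{2R}^c}. \tag{B.1}$$

It remains to compare the entropies of $u^2$ and $w^2$. For $t>0$ let
$$\Theta_t(u)=u^2\log(u^2/t^2)-u^2+t^2\asymp(u-t)^2\log(e+u/t).$$
Then $\mathrm{Ent}_\pi(u^2)\le\pi(\Theta_t(u))$. Considering separately the cases $w\ge u/2$ and $w<u/2$ gives
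$$\Theta_t(u)\lesssim\Theta_t(w)+(u-w)^2\log(e+u/t).$$
Take $t^2=\pi(w^2)+e^{-N}$. Then $\log(e+u/t)\lesssim N$ and $\pi(\Theta_t(w))\le\mathrm{Ent}_\pi(w^2)+e^{-N}$. Applying (3.1) to $w$ and using (B.1) completes the proof. □
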